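# A Short Proof of Quasirandomness for Hypothesis Testing of Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bangachev and Bresler showed that, for four families of stochastic block models, signed counts of stars and 4-cycles test against $\mathbb G(n,1/2)$ whenever some constant-degree polynomial does. Their theorem rests on an inequality between Fourier coefficients. Its hardest case, two communities, was proved by a long analysis of cancellations.

We give a short, self-contained proof of the whole theorem. For two communities, the inequality follows from three elementary lemmas and one case distinction, on the mean signed degree in the smaller community. The proof gives the absolute constant $4$ and uses only four test graphs. The testing statement needs no lower bound on the community sizes. An example shows that the result does not extend to three communities.

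**Keywords:** signed subgraph counts, low-degree tests, block models, quasirandomness.

## 1 Introduction

### 1.1 Background

**Quasirandomness.** Chung, Graham, and Wilson [CGW89] proved that two statistics, the numbers of edges and of 4-cycles, decide whether all small subgraph densities of a graph agree asymptotically with those of $\mathbb G(n,1/2)$. A hypothesis test can detect far smaller deviations than their theorem controls. This leads to a finer question:

> *Which subgraph counts detect every departure from $\mathbb G(n,1/2)$ that a constant-degree polynomial detects?*

**Quasirandomness for Hypothesis Testing.** Yu, Zadik, and Zhang [YZZ25] showed that signed stars suffice when the alternative is a planted subgraph. Bangachev and Bresler [BB25] studied stochastic block models, where the hidden structure can also make edges less likely. They showed that stars and 4-cycles suffice in four families of such models. We reprove their theorem without assuming any result from either paper.

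### 1.2 Signed Subgraph Counts, Block Models, and Partition Functions

**Definition 1.** Let $p$ be a probability vector on $[k]$ with positive entries, and let $Q\in[-1,1]^{k\times k}$ be symmetric. In $\mathbb{SBM}(n;p,Q)$, the vertices $u\in[n]$ receive independent labels $x_u\sim p$. Given the labels, each edge $uw$ is present independently with probability $(1+Q_{x_ux_w})/2$. The parameters $k,p,Q$ may depend on $n$.

Pattern graphs $H$ have no isolated vertices, and $v(H)$, $e(H)$ are their numbers of vertices and edges. For an edge set $F$, let $\chi_F(G)=\prod_{e\in F}(2G_e-1)$. The *signed count* $\mathsf{SC}_H$ is the sum of $\chi_F$ over all copies $F$ of $H$ in the complete graph on $[n]$. The *Fourier coefficient* $\Phi(H)$ is the mean of any one of these summands. Conditioning on the labels expresses it as a partition function:

$$
\Phi(H)=\sum_{x\in[k]^{V(H)}}\ \prod_{u\in V(H)}p_{x_u}\prod_{uw\in E(H)}Q_{x_ux_w}. \tag{1}
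$$

We set $\Psi(H)=|\Phi(H)|^{1/v(H)}$. Below, $\mathbb E$ and $\operatorname{Var}$ refer to the block model, while $\mathbb E_0$ and $\operatorname{Var}_0$ refer to $\mathbb G(n,1/2)$.

**Definition 2.** A polynomial $f=f_n$ in the edge indicators *separates* the two distributions if

$$
\frac{(\mathbb Ef-\mathbb E_0f)^2}{\max(\operatorname{Var}f,\operatorname{Var}_0f)}\longrightarrow\infty .
$$

It *distinguishes them with high probability* if comparing $f$ with some threshold gives a test whose two error probabilities tend to zero.

Separation is the definition of a successful polynomial test in [BB25, Definition 2]. It implies the second property by Chebyshev's inequality.

### 1.3 Our Results

Write $\mathsf{Star}_t$ for the star with $t$ edges and $\mathsf{Cyc}_4$ for the 4-cycle. Call $H$ *$D$-coverable* if it has a spanning subgraph with all degrees in $[1,D]$. Every pattern graph of maximum degree at most $D$ is $D$-coverable. In particular, this includes all those with at most $D$ edges.

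**Theorem 1.1** (Partition Function Maximization and Testing). *Fix an even $D\ge4$ and one of the following families, where $c>0$ is a constant.*

| Family | Condition | Set $\mathcal A$ | Constant $C$ |
|---|---|---|---|
| 1. Diagonal | $Q_{ij}=0$ for $i\ne j$ | $\mathsf{Star}_1,\mathsf{Star}_2$ | $1$ |
| 2. Non-negative | all $Q_{ij}\ge0$ | $\mathsf{Star}_1,\mathsf{Star}_D$ | $1$ |
| 3. Non-vanishing probabilities | all $p_i\ge c$ | $\mathsf{Star}_1,\mathsf{Star}_2,\mathsf{Cyc}_4$ | $c^{-3/2}$ |
| 4. Two communities | $k=2$ | $\mathsf{Star}_1,\mathsf{Star}_2,\mathsf{Star}_D,\mathsf{Cyc}_4$ | $4$ |

*(a) For every model in the family and every $D$-coverable $H$,*

$$
\Psi(H)\le C\rho,\qquad\text{where }\rho=\max_{K\in\mathcal A}\Psi(K).
$$

*(b) Suppose that a polynomial of degree at most $D$ separates a sequence of models in the family from $\mathbb G(n,1/2)$. Then, for some $K=K(n)\in\mathcal A$, the count $\mathsf{SC}_K$ distinguishes them with high probability. In families 1, 3 and 4, it separates them.*

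Theorem 1.1 contains the main theorem of Bangachev and Bresler [BB25, Theorem 1.4], since each set $\mathcal A$ is a subset of theirs. The constants here do not depend on $D$. Part (b) also dispenses with the assumption $n\min(p_1,p_2)\to\infty$, under which [BB25, Theorem 3.7] proves the two-community testing statement.

Appendix A, which the proof does not use, shows two limits of the theorem. In family 2, success with high probability cannot in general be upgraded to separation. In family 4, two communities cannot be replaced by three.

### 1.4 Prior Techniques and Barriers

When $Q\ge0$, deleting edges can only increase (1), so one can reduce $H$ to a union of stars. This reduction comes from [YZZ25], as does the observation that only the smallest and largest star matter.

For signed $Q$, deleting an edge can destroy the coefficient. Instead, [BB25] bounds the entries of $Q$ by the 4-cycle and treats trees by first summing out two leaves. We use both ideas. A related two-leaf bound for signed graphons is due to Lovász [Lov11, Section 2.5].

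The barrier in the two-community case is that the 4-cycle controls $Q_{12}$ poorly when one community is small. The proof in [BB25] compares $Q$ with its entrywise absolute value $|Q|$ and classifies the ways in which a star coefficient can cancel. It then tracks the components, leaves and isolated vertices that each labeling induces in $H$. The last branch alone has eight subcases, and the two-community section runs to about nineteen pages.

### 1.5 Our Key Ideas

**Main Idea 1: Pair Each Vertex With an Edge.** Grouping each factor $p_{x_u}$ in (1) with one edge at $u$ bounds every $\Psi(H)$ by the two smallest stars and the numbers $p_i|Q_{ij}|$ (Lemma 2.3). With two communities, the 4-cycle bounds three of these four numbers.

**Main Idea 2: Compare One Degree With $\rho$.** Up to an error of $\rho$, the fourth number is $|d_1|$, where $d_1$ is the normalized mean signed degree in the smaller community. If $|d_1|\le\rho$, the first idea applies. If $|d_1|>\rho$, every star of $|Q|$ with at most $D$ edges has $\Psi\le3\rho$, so the reduction to stars applies. Neither case needs any further information about $H$.

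For part (b), we handle rare communities by conditioning, a familiar device in low-degree lower bounds [BEH+22, DMW23].

## 2 Preliminaries

### 2.1 Notation

A bar marks a quantity computed from $(p,|Q|)$. Let $d_i=\sum_jp_jQ_{ij}$ and $\bar d_i=\sum_jp_j|Q_{ij}|$. Summing over the leaves in (1) gives

$$
\Phi(\mathsf{Star}_t)=\sum_ip_id_i^{\,t},\qquad \bar\Phi(\mathsf{Star}_t)=\sum_ip_i\bar d_i^{\,t}. \tag{2}
$$

Formula (1) factors over connected components. Hence $\Psi(H)$ is at most the largest value of $\Psi$ on a component of $H$.

The graph $K'\triangle K''$ is formed by the edges lying in exactly one of $K',K''$, and $\Phi(\varnothing)=1$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$.

### 2.2 Three Facts about Fourier Coefficients

**Lemma 2.1** (Entries and the 4-Cycle). *For all $i,j$, we have $\sqrt{p_ip_j}\,|Q_{ij}|\le\Psi(\mathsf{Cyc}_4)$.*

*Proof.* Keep the term $a=b=i$, and then the term $l=j$:

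$$
\Phi(\mathsf{Cyc}_4)=\sum_{a,b}p_ap_b\Big(\sum_lp_lQ_{al}Q_{bl}\Big)^2\ge p_i^2\Big(\sum_lp_lQ_{il}^2\Big)^2\ge p_i^2p_j^2Q_{ij}^4.\qquad\square
$$

**Lemma 2.2** (Covering by Stars). *A $D$-coverable graph $H$ has a spanning forest whose components are stars with $1$ to $D$ edges. Consequently,*

$$
\Psi(H)\le\max_{1\le t\le D}\bar\Psi(\mathsf{Star}_t).
$$

*Proof.* Take an edge-minimal spanning subgraph $F$ with degrees in $[1,D]$. By minimality, every edge of $F$ has an endpoint of degree one, so the components of $F$ are stars. Since $|Q_{ij}|\le1$, formula (1) gives $|\Phi(H)|\le\bar\Phi(F)$. Now take $v(H)$-th roots and pass to a component of $F$. $\square$

**Lemma 2.3** (Pairing Vertices With Edges). *Let $M=\max_{i,j}p_i|Q_{ij}|$. For every $H$,*

$$
\Psi(H)\le k\max\{M,\Psi(\mathsf{Star}_1),\Psi(\mathsf{Star}_2)\}.
$$

*Proof.* We may assume that $H$ is connected and has $v\ge3$ vertices.

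Suppose that $H$ is not a tree. Choose a spanning tree and an edge outside it, and root the tree at an endpoint of that edge. Pair the root with that edge, and pair every other vertex with the edge to its parent. In each term of (1), every pair contributes at most $M$ in absolute value, and every unpaired edge at most $1$. Hence $|\Phi(H)|\le k^vM^v$.

Suppose that $H$ is a tree. Delete two leaves to obtain a tree $T$. Let $a,b\in V(T)$ be their neighbors, which may coincide. Summing over the labels of the two leaves gives

$$
\Phi(H)=\sum_{x\in[k]^{V(T)}}d_{x_a}d_{x_b}\prod_{u\in V(T)}p_{x_u}\prod_{uw\in E(T)}Q_{x_ux_w}.
$$

For a given $x$, root $T$ at a vertex $r\in\{a,b\}$ maximizing $|d_{x_r}|$. Pair each of the other $v-3$ vertices with the edge to its parent. The term is then at most $p_{x_r}d_{x_r}^2M^{v-3}$ in absolute value. By (2), $p_{x_r}d_{x_r}^2\le\Phi(\mathsf{Star}_2)$, so $|\Phi(H)|\le k^{v}\,\Psi(\mathsf{Star}_2)^3M^{v-3}$. $\square$

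### 2.3 Meta Theorems on Testing

This subsection is needed only for part (b). Its statements extend [BB25, Theorems 2.3 and 2.4].

In proving (b), we may pass to subsequences freely. Indeed, choose the best graph and threshold for each $n$. Each conclusion then says that a numerical sequence tends to $0$ or to $\infty$, and it suffices to verify this along some subsequence of every subsequence.

**Lemma 2.4** (Conditioning a Separating Polynomial). *Let $f$ separate. Let $\mathcal E$ be an event, possibly involving hidden variables of the block model, with $\Pr(\mathcal E)\gtrsim1$. Then*

$$
\mathbb E[f\mid\mathcal E]-\mathbb E_0f=(1+o(1))(\mathbb Ef-\mathbb E_0f). \tag{3}
$$

*Suppose also that $\deg f\le D$ and that the law of $G$ given $\mathcal E$ is invariant under vertex permutations. Define $\Phi_{\mathcal E}$ and $\Psi_{\mathcal E}$ from this law. Then $\sqrt n\,\max_{e(H)\le D}\Psi_{\mathcal E}(H)\to\infty$.*

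*Proof.* Cauchy–Schwarz gives $(\mathbb E[f\mid\mathcal E]-\mathbb Ef)^2\le\operatorname{Var}f/\Pr(\mathcal E)$, which proves (3). The characters $\chi_F$ are orthonormal under $\mathbb G(n,1/2)$. Expanding $f$ in them and applying Cauchy–Schwarz again,

$$
\frac{(\mathbb E[f\mid\mathcal E]-\mathbb E_0f)^2}{\operatorname{Var}_0f}\le\sum_{1\le|F|\le D}\Phi_{\mathcal E}(F)^2\le\sum_{H:\,1\le e(H)\le D}\big(n\Psi_{\mathcal E}(H)^2\big)^{v(H)}.
$$

The left side tends to infinity by (3). The last sum runs over a fixed finite set of isomorphism types, so its largest term tends to infinity too. $\square$

Let $K$ be a fixed graph with $v$ vertices. Under $\mathbb G(n,1/2)$, the count $\mathsf{SC}_K$ has mean zero and variance $\asymp n^v$. Under the block model, $|\mathbb E\,\mathsf{SC}_K|\asymp(n\Psi(K))^v$. The characters of two copies $K',K''$ are independent if the copies are vertex-disjoint. Otherwise their covariance is $\Phi(K'\triangle K'')-\Phi(K)^2\le|\Phi(K'\triangle K'')|$. Therefore

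$$
\operatorname{Var}\mathsf{SC}_K\lesssim\max_{K',K''}\ n^{2v-s}\,|\Phi(K'\triangle K'')|, \tag{4}
$$

where the maximum is over intersecting copies and $s\ge1$ is their number of common vertices.

**Lemma 2.5** (When a Signed Count Separates). *Let $D\ge2$ be even, let $K$ be fixed, and suppose that $\rho=\Psi(K)$ satisfies $n\rho^2\to\infty$. Then $\mathsf{SC}_K$ separates under any one of the following conditions.*

1. *$K$ has maximum degree at most $D/2$, and $\Psi(H)\lesssim\rho$ for all $D$-coverable $H$.*
2. *$K=\mathsf{Star}_D$, $\;n\min_ip_i\to\infty$, and $\Psi(H)\lesssim\rho$ for all $D$-coverable $H$.*
3. *$K=\mathsf{Star}_1$ and $\bar\Phi(K)\lesssim|\Phi(K)|$.*

*Proof.* Since $n^v=o((n\rho)^{2v})$, it suffices to show that each term of (4) is $o((n\rho)^{2v})$.

The graph $H=K'\triangle K''$ contains the $2v-2s$ vertices that lie in only one copy. Since $\rho\le1$, whenever $H$ is empty or $\Psi(H)\lesssim\rho$ we get

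$$
n^{2v-s}|\Phi(H)|\lesssim n^{2v-s}\rho^{2v-2s}=(n\rho)^{2v}(n\rho^2)^{-s}=o\big((n\rho)^{2v}\big). \tag{5}
$$

*Condition 1.* Here $H$ has maximum degree at most $D$, so (5) applies.

*Condition 2.* Stars with distinct centers $u,w$ can share only the edge $uw$. Their union, with $uw$ deleted if present, spans $H$ and has degrees in $[1,D]$. So (5) applies to these pairs.

For stars with the same center and $j$ common leaves, the term in (4) is

$$
n^{D+1}\sum_ip_i(nd_i^2)^{D-j}\le n^{D+1}+n^{2D+1}\sum_ip_id_i^{2D}\le n^{v}+\frac{(n\rho)^{2v}}{n\min_ip_i}.
$$

The last step uses $\sum_i(p_id_i^D)^2\le(\sum_ip_id_i^D)^2=\rho^{2v}$, which holds because $D$ is even.

*Condition 3.* The two terms in (4) are $n^2$ and $n^3\Phi(\mathsf{Star}_2)\le n^3\bar\Phi(\mathsf{Star}_1)\lesssim n^3\rho^2$. Both are $o(n^4\rho^4)$. $\square$

**Corollary 2.6.** *If $\mathsf{Star}_D\notin\mathcal A$ or $n\min_ip_i\to\infty$, then part (a) of Theorem 1.1 implies part (b), with separation.*

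*Proof.* Apply Lemma 2.4 with $\mathcal E$ the whole space. Together with (a), it gives $n\rho^2\to\infty$. Pass to a subsequence on which a fixed $K\in\mathcal A$ attains $\rho$. Either $K$ has maximum degree at most $2\le D/2$, or $K=\mathsf{Star}_D$. So condition 1 or 2 of Lemma 2.5 holds. $\square$

## 3 Proofs of Main Results

In each subsection, $\rho=\max_{K\in\mathcal A}\Psi(K)$ for the corresponding set $\mathcal A$.

### 3.1 Diagonal SBMs

We may assume that $H$ is connected with $v\ge3$ vertices, so $e(H)\ge v-1\ge2v/3$. Only constant labelings contribute to (1). Hence

$$
|\Phi(H)|\le\sum_i\big(p_i^3Q_{ii}^2\big)^{v/3}\le\Big(\sum_ip_i^3Q_{ii}^2\Big)^{v/3}=\Psi(\mathsf{Star}_2)^v.
$$

This proves (a), and Corollary 2.6 gives (b). $\square$

### 3.2 Non-Negative SBMs

**Maximization.** For $1\le t\le D$, write $t=\theta+(1-\theta)D$ with $\theta\in[0,1]$. By (2) and Hölder's inequality,

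$$
\Phi(\mathsf{Star}_t)\le\Phi(\mathsf{Star}_1)^\theta\,\Phi(\mathsf{Star}_D)^{1-\theta}\le\rho^{t+1}.
$$

Since $Q=|Q|$, Lemma 2.2 proves (a). $\square$

**Testing.** If $n\Phi(\mathsf{Star}_1)\to\infty$, the edge count separates by Lemma 2.5(3). We may therefore assume that $\Phi(\mathsf{Star}_1)\lesssim1/n$.

We view the model as a planted subgraph, following [YZZ25] and [BB25, Section 3.2]. Given the labels, put each pair $uw$ in a graph $\Gamma$ independently with probability $Q_{x_ux_w}$. Let $G$ be the union of $\Gamma$ and an independent $\mathbb G(n,1/2)$. Then $G$ has the law of the block model, and $\mathbb E[\mathsf{SC}_H\mid\Gamma]$ is the number $N_H$ of copies of $H$ in $\Gamma$.

Let $r_u$ be the degrees in $\Gamma$, and put $N=N_{\mathsf{Star}_D}=\sum_u\binom{r_u}{D}$. Note that $\sum_ur_u^D\lesssim N+n$.

*Step 1: $N/n^{(D+1)/2}\to\infty$ in probability.* Suppose not. We have $\mathbb E\,e(\Gamma)\lesssim n$. So by Markov's inequality, for a large constant $L$ the event

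$$
\mathcal E=\{N\le Ln^{(D+1)/2},\ e(\Gamma)\le Ln\}
$$

has probability bounded away from zero along a subsequence. On $\mathcal E$, for $1\le t\le D$,

$$
n^{-t/2}N_{\mathsf{Star}_t}\le\sum_u\Big(\frac{r_u}{\sqrt n}\Big)^t\le\sum_u\frac{r_u}{\sqrt n}+\sum_u\Big(\frac{r_u}{\sqrt n}\Big)^D\lesssim\sqrt n .
$$

Any $H$ with at most $D$ edges has a spanning star forest by Lemma 2.2. Each copy of that forest extends to boundedly many copies of $H$. Multiplying the bounds for its stars gives $N_H\lesssim n^{v(H)/2}$ on $\mathcal E$. The event $\mathcal E$ is permutation invariant, so $\Psi_{\mathcal E}(H)\lesssim n^{-1/2}$. This contradicts Lemma 2.4.

*Step 2: Concentration given $\Gamma$.* Given $\Gamma$, we have $\mathsf{SC}_{\mathsf{Star}_D}=N+\sum_{F\ne\varnothing}c_F\chi_F$, where $c_F$ counts the $D$-stars whose set of edges outside $\Gamma$ is $F$. The characters that occur are conditionally orthonormal.

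If $c_F\neq0$, then $F$ is a star with $j\in[1,D]$ edges. Moreover, $c_F$ is at most the sum of $r_u^{D-j}$ over the one or two centers $u$ of $F$. Therefore

$$
\operatorname{Var}(\mathsf{SC}_{\mathsf{Star}_D}\mid\Gamma)\lesssim\sum_u\sum_{j=1}^Dn^jr_u^{2(D-j)}\lesssim n^{D+1}+n\sum_ur_u^{2D-2}\lesssim n^{D+1}+n(N+n)^{2-2/D}.
$$

By Step 1, there is a deterministic $\tau=\omega(n^{(D+1)/2})$ such that $N\ge2\tau$ with high probability. On that event, the conditional variance is uniformly $o(N^2)$. By Chebyshev's inequality, the count exceeds $\tau$ with high probability. Under $\mathbb G(n,1/2)$, it does so with probability $O(n^{D+1}/\tau^2)=o(1)$. This proves (b). $\square$

### 3.3 SBMs with Non-Vanishing Community Probabilities

Here $k\le1/c$, and Lemma 2.1 gives $p_i|Q_{ij}|\le\sqrt{p_i/p_j}\,\rho\le c^{-1/2}\rho$. Lemma 2.3 proves (a), and Corollary 2.6 gives (b). $\square$

### 3.4 General 2-SBMs

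**Maximization.** Order the communities so that $p_1\le p_2$. Lemma 2.1 and the identity $d_1=p_1Q_{11}+p_2Q_{12}$ give

$$
p_1|Q_{11}|,\ \ p_1|Q_{12}|,\ \ p_2|Q_{22}|\ \le\ \rho,\qquad\quad p_2|Q_{12}|\le|d_1|+\rho. \tag{6}
$$

*Case 1: $|d_1|\le\rho$.* By (6), $M\le2\rho$. Lemma 2.3 gives $\Psi(H)\le4\rho$.

*Case 2: $|d_1|>\rho$.* By (6),

$$
p_2|Q_{12}|\le2|d_1|,\qquad\bar d_1\le3|d_1|,\qquad\bar d_2\le2\rho.
$$

Since $D$ is even, (2) gives $p_1|d_1|^D\le\rho^{D+1}$. Dividing by $|d_1|^{D-t}\ge\rho^{D-t}$, we obtain

$$
p_1|d_1|^t\le\rho^{t+1}\qquad(1\le t\le D).
$$

The edge coefficient now controls the second community. We have $p_2d_2=\Phi(\mathsf{Star}_1)-p_1d_1$ and $\bar d_2\le|d_2|+2p_1|Q_{12}|$, so

$$
p_2\bar d_2\le p_2|d_2|+2p_1p_2|Q_{12}|\le\big(\rho^2+p_1|d_1|\big)+4p_1|d_1|\le6\rho^2 .
$$

Thus, for $1\le t\le D$,

$$
\bar\Phi(\mathsf{Star}_t)=p_1\bar d_1^{\,t}+p_2\bar d_2^{\,t}\le3^t\rho^{t+1}+6\rho^2(2\rho)^{t-1}\le(3\rho)^{t+1}.
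$$

Lemma 2.2 gives $\Psi(H)\le3\rho$. This proves (a). $\square$

**Testing.** If $np_1\to\infty$, apply Corollary 2.6. We may therefore assume that $np_1\lesssim1$.

The event $\mathcal E$ that no vertex has label 1 has probability $(1-p_1)^n\ge4^{-np_1}\gtrsim1$. For every $H$, we have $\Psi_{\mathcal E}(H)=|Q_{22}|^{e(H)/v(H)}\le|Q_{22}|^{1/2}$. Lemma 2.4 therefore forces $n|Q_{22}|\to\infty$, and so $p_1=o(|Q_{22}|)$.

Both $|\Phi(\mathsf{Star}_1)|$ and $\bar\Phi(\mathsf{Star}_1)$ equal $|Q_{22}|+O(p_1)=(1+o(1))|Q_{22}|$. By Lemma 2.5(3), the edge count separates. This completes the proof of Theorem 1.1. $\square$

## 4 Future Directions

**More Communities.** By Theorem A.2, a version of Theorem 1.1 for all block models needs test graphs beyond stars, triangles and 4-cycles. Is it enough to add the complete bipartite graphs $\mathsf K_{2,t}$?

## A Library of Examples

**Theorem A.1** (Non-Negative SBMs in which No Star Separates). *There is a sequence of non-negative block models that a cubic polynomial separates from $\mathbb G(n,1/2)$, although no signed count of a star of bounded size does.*

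*Construction.* Start with the base model $p_1=n^{-2/3}$, $p_2=1-p_1$, $Q_{12}=n^{-1/3}$, $Q_{11}=Q_{22}=0$. By (2), it has $\Phi(\mathsf{Star}_t)\asymp n^{-(t+2)/3}$.

By Lemmas 2.2 and 2.5(2) with $D=2$, the count $\mathsf{SC}_{\mathsf{Star}_2}$ has mean $\mu\asymp n^{5/3}$ and variance $o(\mu^2)$. Lemma 2.2 with $D=6$ gives $\Psi(H)\lesssim n^{-8/21}$ whenever $e(H)\le6$. Using (4) and the computation (5) with $\rho=n^{-8/21}$, we get

$$
\|\mathsf{SC}_{\mathsf{Star}_1}\|_2\lesssim n^{26/21}=o(\mu),\qquad\|\mathsf{SC}_{\mathsf{Star}_3}\|_2\lesssim n^{52/21}=o(n\mu).
$$

These two bounds, and $\|\mathsf{SC}_{\mathsf{Star}_2}\|_2\lesssim\mu$, also hold for the same $(p,Q)$ on fewer vertices, since the means and the terms of (4) only decrease.

Now make each vertex *universal*, meaning adjacent to all others, independently with probability $n^{-7/6}$. The result is a non-negative model with three communities. Let $m$ be the number of universal vertices. Then $\mathbb Em^4=o(1)$.

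*No star separates.* The edge count fails because $\Phi(\mathsf{Star}_1)\asymp1/n$. For $t\ge2$, we have $\Phi(\mathsf{Star}_t)\ge n^{-7/6}$, and conditioning on $m=0$ reduces this to $O(n^{-4/3})$. So (3) fails for $\mathsf{SC}_{\mathsf{Star}_t}$ along every subsequence.

*A cubic separates.* Let $f=\mathsf{SC}_{\mathsf{Star}_2}-\frac3{n-3}\mathsf{SC}_{\mathsf{Star}_3}$. The stars centered at a universal vertex contribute $\binom{n-1}2-\frac3{n-3}\binom{n-1}3=0$. Let primes denote counts on the other $n-m$ vertices, which follow the base model. Then

$$
f=c_0(n-m)+2c_1\mathsf{SC}'_{\mathsf{Star}_1}+c_2\mathsf{SC}'_{\mathsf{Star}_2}-\tfrac3{n-3}\mathsf{SC}'_{\mathsf{Star}_3},\qquad c_j=\tbinom m{2-j}-\tfrac3{n-3}\tbinom m{3-j}.
$$

So $\mathbb E[(f-\mu)^2\mid m]$ is $o(\mu^2)$ for $m=0$ and $O(m^4\mu^2)$ for $m\ge1$. Hence $\mathbb E(f-\mu)^2=o(\mu^2)$. Finally, $\mathbb E_0f=0$ and $\operatorname{Var}_0f\lesssim n^3=o(\mu^2)$. $\square$

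The next example merges the two models of [BB25, Theorem A.8] into one.

**Theorem A.2** (3-SBMs in which $\mathsf K_{2,4}$ Dominates). *There is a sequence of three-community models with the following properties. Every fixed star, the triangle and the 4-cycle have $\Psi=o(n^{-1/2})$, so none of their signed counts separates. Yet $\Psi(\mathsf K_{2,4})=\omega(n^{-1/2})$, and $\mathsf{SC}_{\mathsf K_{2,4}}$ separates.*

In particular, [BB25, Conjecture 1] is false when success is measured by Definition 2 of that paper.

*Construction.* Use labels $0,+,-$ with $p_0=n^{-19/20}$ and $p_\pm=(1-p_0)/2$. Let $Q_{0,\pm}=Q_{\pm,0}=\pm\varepsilon$ with $\varepsilon=n^{-1/20}$, and let all other entries vanish. Summing over the signs in (1) gives

$$
\Phi(H)=\varepsilon^{e(H)}\sum_Ap_0^{|A|}(1-p_0)^{v(H)-|A|}. \tag{7}
$$

Here $A$ ranges over the vertex sets that contain exactly one endpoint of each edge and contain every vertex of odd degree.

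The edge and the triangle therefore have coefficient zero. Also $|\Phi(\mathsf{Star}_t)|\le(p_0\varepsilon)^t=n^{-t}$ for $t\ge2$, and $\Phi(\mathsf{Cyc}_4)\le2p_0^2\varepsilon^4=2n^{-2.1}$. Each of these is $o(n^{-v(H)/2})$. In contrast, $\Phi(\mathsf K_{2,4})\asymp p_0^2\varepsilon^8=n^{-2.3}=\omega(n^{-3})$.

It remains to bound (4). Let two copies of $\mathsf K_{2,4}$ share $s\ge1$ vertices and $m$ edges, and let $H$ be their symmetric difference. Relative to the squared mean of the count, a set $A$ of size $a$ in (7) contributes $O(R)$ to (4), where

$$
R=n^{-s}p_0^{a-4}\varepsilon^{-2m}.
$$

If $m=0$, then $A$ has at least two vertices in each copy. So $a\ge4-s$ and $R\le(np_0)^{-s}=o(1)$.

If $m\ge1$, then $s\ge2$, and we claim that $s+a\ge5$:

- For $s=2$, the graph $H$ has 14 edges and maximum degree at most 6, so $a\ge3$.
- For $s\in\{3,4\}$, it is nonempty with all degrees even, so it contains a cycle and $a\ge2$.
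- For $s\ge5$, the claim is immediate.

Since $1/n\le p_0$ and $m\le8$, we conclude that $R\le p_0\varepsilon^{-16}=n^{-3/20}=o(1)$. $\square$
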